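# Tight Bounds for Capability-Aware Ad Hoc Teamwork With Fluctuating Capabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Capability type structures (Jin et al., 2023) let a team keep consistent and correct beliefs about its members' fixed capabilities, even though weaker agents cannot simulate stronger ones. We determine what this restriction costs once capabilities can change. In our model, $N$ agents take turns choosing between two actions for $T$ rounds, evaluate policies only at the current state, and communicate only by acting. We count departures from the play of a team that is told the current capabilities, in the worst case over games. Suppose that there are $K\ge3$ types, that they change at most $S\ge 1$ times with $T/S\ge\max\{N^2,\log K\}$, and that rewards are not observed during play. Without shared randomness, the optimal count is $\Theta(\sqrt{SNT}+SN\log K)$. It would be $\Theta(SN\log K)$ if every policy's output were published after each round. The square-root term survives a shared seed whose length is a small constant times $S\log(T/S)$, while a seed longer by a constant factor reduces it to $SN\log(T/S)$. For a single change we find the whole trade-off: with $b$ shared bits, the optimal count is $\Theta(N\log(KT)+\min\{\sqrt{NT},(NT)^{3/4}2^{-b/2}\})$.

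## 1 Introduction

The members of a multi-agent team rarely have equal computing power, and the power of any one member need not last. A robot that plans deeply at the start of a mission may later overheat or lose a processor. Its teammates should then stop relying on it, but they first have to find out.

Jin et al. (2023) study ad hoc teamwork (Mirsky et al., 2022) in a hierarchy where each agent can simulate only agents that are at most as capable as itself. They extend the public agent method (Nayyar et al., 2013) to this setting. In the absence of noise, their beliefs remain consistent across the team, and each agent recovers the exact posterior conditioned on the types that it can simulate. They motivate the problem by failing sensors and varying processing power, but their guarantees concern types that are drawn once.

We show that one-way simulation has a polynomial cost when types change, and we give matching upper bounds. Consider two agents with no shared randomness and no reward feedback. The possibility of one capability drop forces $\Omega(\sqrt T)$ mistakes in $T$ rounds. This holds although the affected agent notices the drop at once and may use any signaling convention agreed in advance. The reason is that a game can make a healthy expert's correct play look exactly like its announcement of failure. A weaker teammate cannot check that play, so the expert must keep making deliberate mistakes to show that it is still healthy. A shared random seed makes announcements hard to imitate, and we determine, up to a constant factor, how long the seed must be.

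## 2 Related Work

Ravula et al. (2019) detect changes in a teammate's type with a learned change point detector. Tisnikar et al. (2026) infer capabilities by simulating candidate partners, and show experimentally that their estimates follow changes. Both works study a single adaptive agent. To our knowledge, no earlier work bounds the cost of changing capabilities under one-way simulation.

Square-root costs are familiar from switching bandits, and we borrow the device of hiding a change in a random block of time (Garivier and Moulines, 2008). In that problem nobody is told about the change. Here a cooperating agent knows about it and is trying to report it, and enough shared randomness makes the cost logarithmic. Communication through costly actions is studied by Gossner et al. (2006). Our protocols adapt three standard tools: heartbeats from failure detection (Chen et al., 2002), bit stuffing from data framing, and one-time authentication tags (Wegman and Carter, 1981).

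The closest lower bound techniques come from authentication. A message that is hard to forge must reveal information about the key (Simmons, 1984; Maurer, 2000), so an observer can eventually impersonate the sender (Naor and Rothblum, 2006). Our argument uses this principle. However, one forgery need cost the team only one mistake, because the expert can refuse to complete it. We therefore also show that refusals either are frequent or use up the seed.

## 3 Background and Setting

There are $N\ge2$ players and $K\ge3$ capability types $1<\dots<K$. In each of $T$ rounds, players $1,\dots,N$ move in order and choose an action in $\{0,1\}$. States and actions are public. Following Jin et al. (2023, Section 4.2.1), the game supplies a policy $\pi^C$ for every assignment $C\in\{1,\dots,K\}^N$ of types. It prescribes an action $\pi^C(s)$ for the player who moves at state $s$. Logarithms are in base 2.

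### 3.1 Fluctuating Capability Types

An **instance** is a game together with a schedule of assignments $C(1),\dots,C(T)$, fixed before play. We require that $C(t)\ne C(t-1)$ for at most $S\ge1$ values of $t$. Throughout, changes are rare in the sense that

$$\tau:=T/S\ \ge\ \max\{N^2,\log K\}.\tag{1}$$

At the start of round $t$, player $i$ privately learns its type $c_i(t)$. At every move of that round, it may evaluate $\pi^C$ at the current state for each $C$ whose entries are all at most $c_i(t)$.

We also include a **delay** $D\in\{1,2,\dots,\infty\}$. At the start of round $t+D$, everyone learns the rewards of round $t$ and the outputs of all policies at its states. When $D=1$, anyone can check a teammate's play after each round. The updates of Jin et al. use neither rewards nor the outputs of stronger policies, which corresponds to $D=\infty$.

Exact inference already fails in a small example. A teammate starts at type 2 or 3 with equal probability. Type 2 persists, whereas type 3 drops to type 1 after one round. In that round the teammate plays 0, which is what type 2 prescribes. The posterior probability that it now has type 1 is $1/2$ if type 3 also prescribed 0, and zero otherwise. A type 2 observer cannot tell which case holds, although it can simulate every type that the teammate might now have. We therefore measure performance by actions, and allow players to signal.

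### 3.2 Protocols and Mistakes

Write $C\wedge c$ for $C$ with all entries above $c$ lowered to $c$. The **informed action** of the moving player $i$ is $\pi^{C(t)\wedge c_i(t)}(s)$. This is the best-effort play of Jin et al. when the types are known. Any other action is a **mistake**.

A **protocol** gives all players the same uniformly random **seed** $\omega\in\{0,1\}^b$, independent of the instance. For each player, it maps the seed and any possible sequence of observations to a distribution over actions. It may depend on $N,K,T,S,D$, and it has unlimited memory and computation. It has access to the game only through the observations described above.

Let $M^*$ be the infimum over protocols of the worst-case expected number of mistakes. All constants hidden in asymptotic notation are absolute.

## 4 Ad Hoc Teamwork With Fluctuating Capabilities

Our main result determines $M^*$ for both short and long seeds.

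**Theorem 4.1** (Cost of fluctuating capabilities). *Assume (1), and let $D$ be any delay.*

*(a) If $b\le2^{-20}S\log\tau$, then $M^*=\Theta\big(SN\log K+S\min\{ND,\sqrt{N\tau}\}\big)$.*

*(b) If $b\ge11S\log\tau$, then $M^*=\Theta\big(SN\log K+SN\min\{D,\log\tau\}\big)$.*

For $D=1$, both expressions are $\Theta(SN\log K)$, the cost of naming the new types. For $D=\infty$, part (a) adds $\sqrt{SNT}$. If changes keep occurring at a fixed rate as $T$ grows, no seed of length $o(T)$ removes this term.

The theorem follows by combining Theorems 4.2 and 4.3 below, whose proofs are in the appendix.

### 4.1 Signaling a Change

Our protocols divide time into **epochs**. An epoch opens with a **roll call** of $\lceil\log K\rceil$ rounds, in which each player spells out the type that it had in the epoch's first round. Everyone thereby learns the same assignment $\hat C=(\hat c_1,\dots,\hat c_N)$. The point masses on the assignments $\hat C\wedge c$ form a capability type structure.

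The rest of the epoch consists of **working rounds**, in which the **plan** for player $i$ is $\pi^{\hat C\wedge\hat c_i}$. A player is **stale** if its type has changed at any time since the epoch's first round. By default, a stale player plays fresh random bits and every other player follows the plan. It remains to decide publicly when an epoch ends.

**Audits.** The epoch ends as soon as the published outputs reveal a departure from the plan in one of its working rounds.

**Flags.** The **leader** is the first player of highest announced type. Unless it is stale, it can check everyone's plan. It becomes **alerted** once it is stale or has seen a teammate depart from the plan.

Working rounds are grouped into windows of length $L$, and the **flag** is an $L$-bit word ending in 0. A leader that is alerted when a window begins sends the flag in that window. Otherwise it uses its default behavior, with one exception: if its first $L-1$ actions match the flag, it plays 1 in the last round. We call this a **veto**. The epoch ends when the leader's actions in a window equal the flag.

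Without a seed, the flag is $0^L$ and the game may force a veto in every window. With a seed, flags can be random.

**Theorem 4.2** (Upper bounds). *Assume (1). There are protocols whose expected number of mistakes on every instance is at most $(S+1)N\lceil\log K\rceil$ plus, respectively,*

*(i) $SN(D+1)$, using no seed;*

*(ii) $6S\sqrt{N\tau}$, using no seed;*

*(iii) $10SN\log\tau$, using at most $11S\log\tau$ seed bits.*

### 4.2 The Two Doors Game

In a **Two Doors** instance, players $1,\dots,N-1$ are *novices* of constant type 2. Player $N$ is an *expert* that is either *healthy* (type 3) or *failed* (type 1). The state is the history of actions.

In round $t$, each novice chooses to follow the expert (action 0) or to take a detour (action 1). The expert then opens one of two doors. The good door $x_t$ may depend on the actions of earlier rounds. The expert and each follower earn 1 if the good door is opened, and 0 otherwise. Each detour earns $3/4$. The team receives the sum.

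Type 3 can compute $x_t$, type 2 computes and trusts an estimate $y_t$, and type 1 knows nothing about the doors. The policies depend only on the expert's entry of $C$:

| Expert's entry | $\pi^C$ at a novice's move | $\pi^C$ at the expert's move |
|---|---|---|
| $1$ | detour | $0$ |
| $2$ | follow | $y_t$ |
| $\ge3$ | follow | $x_t$ |

An informed novice therefore takes the detour exactly when the expert has failed.

**Theorem 4.3** (Lower bounds). *Assume (1), and fix any protocol.*

*(i) If $b\le2^{-20}S\log\tau$, some Two Doors instance forces at least $S\min\{ND,\sqrt{N\tau}\}/512$ expected mistakes.*

*(ii) For every $b$, some Two Doors instance forces $\Omega(SN\min\{D,\log\tau\})$ expected mistakes.*

*(iii) For every $b$ and $D$, some instance forces $\Omega(SN\log K)$ expected mistakes.*

*The bounds in (i) and (ii), divided by 4, also hold for the expected total reward lost relative to informed play.*

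The idea behind (i) is to let the good doors spell out what the expert would play if it had just failed. If the novices react to this sequence within $B$ rounds, then a healthy team makes a mistake every $B$ rounds. If they do not, each real failure costs about $NB$ mistakes. Balancing $T/B$ against $SNB$ gives $\sqrt{SNT}$. When there is a seed, the game has to guess the sequence, and the proof tracks how quickly play reveals the seed.

### 4.3 A Single Change

For one change, we can determine the value of every seed length.

**Theorem 4.4** (Value of shared randomness). *Let $S=1$ and $D=\infty$, and assume (1). For every $b\ge0$,*

$$M^*=\Theta\Big(N\log(KT)+\min\big\{\sqrt{NT},\ (NT)^{3/4}2^{-b/2}\big\}\Big).$$

For fixed $N$ and $K$, the first $\frac12\log T$ shared bits improve only the constant. The exponent of $T$ then falls linearly, reaching zero at $\frac32\log T$ bits.

The hard game first tries random seeds and keeps those that provoke a mistake. The team may add false candidates by making mistakes on purpose. The game overcomes this by running a bandit algorithm on the candidates.

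## 5 Conclusion

When capabilities change, a weak agent's inability to check a strong agent's play has a cost that no belief update or signaling convention avoids. We determined this cost up to constants for rare changes, both without shared randomness and with enough of it.

The lower bounds are worst-case statements. The hard games have exponentially many states and are tailored to the protocol. When there is a seed, constructing them may be computationally expensive, so our results do not rule out pseudorandom flags in computationally limited environments. For $S>1$, the exact trade-off between the two ranges of $b$ in Theorem 4.1 remains open.

## A Deferred Proofs

### Proof of Theorem 4.2

Under either rule, an epoch ends before the horizon only if some player is stale. At most $S$ epochs contain a stale player, so there are at most $S+1$ roll calls. They cost at most $(S+1)N\lceil\log K\rceil$ mistakes.

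In a working round with no stale player, the plan is the informed action, so the only possible mistake is a veto. Call the other working rounds *bad*. Each costs at most $N$ mistakes. A stale player that plays a random bit departs from the plan with conditional probability $1/2$, so its first departure takes at most two rounds in expectation.

*(i)* Under audits, the epoch lasts at most $D-1$ more rounds after the round of the first departure. Each epoch that reaches a bad round therefore has at most $D+1$ of them in conditional expectation.

*(ii)* Under flags, the leader is alerted within two bad rounds in expectation. At most $L-1$ rounds then remain in the current window, and sending the flag takes $L$ more. The working rounds therefore cost at most

$$SN(2L+1)+\mathbb E[\text{number of vetoes}].\tag{2}$$

There are at most $T/L$ vetoes. Take the flag $0^L$ with $L=\lceil\sqrt{\tau/N}\rceil$.

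*(iii)* Let $\ell=\lceil2\log\lceil\tau\rceil\rceil$ and $L=\ell+1$. A flag consists of $\ell$ unused seed bits followed by 0. We take a new flag at the start of each epoch, and after every $\lceil\tau\rceil$ windows within an epoch. This uses at most $2S+1$ flags. Since $\tau\ge4$, we have $\ell\le3.5\log\tau$, so $11S\log\tau$ bits suffice.

Fix the moment at which a flag comes into use. Consider the hypothetical continuation in which everyone uses the default behavior and the epoch never ends. It is independent of this flag, and real play agrees with it until the leader first sends the flag or vetoes. Sending ends the epoch. Hence a veto under this flag requires one of at most $\lceil\tau\rceil$ hypothetical windows to begin with its $\ell$ random bits. This has probability at most $\lceil\tau\rceil2^{-\ell}$.

Each flag thus causes at most $\lceil\tau\rceil^22^{-\ell}\le1$ vetoes in expectation. Substituting in (2) gives at most $8.5SN\log\tau+3S\le10SN\log\tau$. ∎

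### Blocks of the Two Doors game

The lower bounds need some notation and a lemma. We describe random instances in which the doors are drawn during play, using the history and fresh randomness. Fixing this randomness in advance gives an ordinary instance, independent of the seed and of the players' coins. A lower bound on the average cost therefore holds for some instance. Doors left undefined on histories of probability zero are chosen arbitrarily.

The estimates $y_t$ are always independent fair bits. In failed rounds we set $x_t=y_t$. A **block** consists of $B\le D$ consecutive rounds, all healthy or all failed. At the start of a healthy block, the game draws a word $X\in\{0,1\}^{B-1}$. The good doors are the letters of $X$, followed by 0. The **record** of a block consists of its status, doors, estimates and actions.

Condition on all earlier records, and let $\mu$ be the conditional law of the seed. Since $B\le D$, everything published during the block is already determined. So, given the actions and estimates, the novices see the same things whether the block is healthy or failed.

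An **alarm** is a detour by any novice. For $0\le u\le B-1$, **stage** $u$ of the block ends just after the novices move in its round $u+1$. At that point the expert has moved $u$ times. For a seed $k$ and a word $w$ of length $|w|\le B-1$, define:

- $f_k(w)$: the probability that a failed expert begins the block with $w$, when the novices are forced to follow.
- $g_k(w)$: the probability of no alarm through stage $|w|$, when the expert is forced to play $w$.
- $z_k(w)$: the probability of a mistake by the end of stage $|w|$, in a healthy block where $X$ begins with $w$.

The last two quantities are averaged over the estimates. Later letters of $X$ do not affect $z_k(w)$, because nobody has seen them yet. Extending $w$ cannot increase $g_k$ or decrease $z_k$. We regard $f_k$ as a distribution on $\{0,1\}^{B-1}$, and put $\bar f=\sum_k\mu(k)f_k$ and $\bar z=\sum_k\mu(k)z_k$.

Let $w^-$ be $w$ without its last letter, with $g_k(w^-)=1$ if $w$ is empty. Multiplying the players' action probabilities gives three facts. The first two use that a failed expert does not see the block's estimates.

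1. In a failed block with seed $k$, the probability that the expert begins with $w$ and there is no alarm through stage $|w|-1$ is $f_k(w)g_k(w^-)$.
2. In such a block, the probability of no alarm at all is $m(k):=\sum_Xf_k(X)g_k(X)$.
3. We have $z_k(w)\ge1-g_k(w)$, because a healthy team avoids mistakes only if the expert plays $w$ and there is no alarm.

Let $m=\sum_k\mu(k)m(k)$, and let $e$ be the probability that a healthy block contains a mistake. Let $I_1$ and $I_0$ be the mutual information between the seed and the record of a failed and a healthy block, respectively.

**Lemma A.1.** *If $X$ is drawn from $\bar f$, then for every $\Lambda>1$,*

$$1\le2m+4e+\frac{2(I_1+1)}{\log\Lambda}+24\Lambda I_0.$$

*Proof.* Let $P_k=\{w:g_k(w)\le\frac12<g_k(w^-)\}$. No word in $P_k$ is a proper prefix of another, and $X$ has a prefix in $P_k$ exactly when $g_k(X)\le\frac12$. By Fact 2,

$$\sum_k\mu(k)f_k(P_k)\ge1-2m.\tag{3}$$

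Split $P_k$ into three sets. The set $U_k$ contains the words with $\bar z(w)>\frac14$. The set $V_k$ contains the other words with $f_k(w)>\Lambda\bar f(w)$. The set $W_k$ contains the rest.

Every $X$ that extends a word of $U_k$ has $\bar z(X)>\frac14$. By Markov's inequality,

$$\sum_k\mu(k)f_k(U_k)\le\bar f\{X:\bar z(X)>\tfrac14\}\le4e.\tag{4}$$

For the other two sets, write $I_a=\sum_k\mu(k)\Delta_{a,k}$ for $a\in\{0,1\}$. Here $\Delta_{a,k}$ is the Kullback–Leibler divergence, in bits, of the record's law under seed $k$ from its $\mu$-mixture. We use two standard bounds. If an event has probability $p$ under the first law and $q$ under the second, the divergence is at least $p\log(1/q)-1$, and also at least $(\sqrt p-\sqrt q)^2$.

In a failed block, consider the event that, for some $w\in V_k$, the expert begins with $w$ and there is no alarm through stage $|w|-1$. By Fact 1, its probability under seed $k$ is at least $f_k(V_k)/2$. Its probability under the mixture is at most $\bar f(V_k)\le1/\Lambda$. The first divergence bound gives

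$$\sum_k\mu(k)f_k(V_k)\le\frac{2(I_1+1)}{\log\Lambda}.\tag{5}$$

In a healthy block, consider the event that $X$ has a prefix $w\in W_k$ and a mistake occurs by the end of stage $|w|$. By Fact 3, its probability under seed $k$ is at least $\bar f(W_k)/2$. Its probability under the mixture is $\sum_{w\in W_k}\bar f(w)\bar z(w)\le\bar f(W_k)/4$. Since $(1/\sqrt2-1/2)^2>1/24$, the second divergence bound gives $\Delta_{0,k}\ge\bar f(W_k)/24$. Hence

$$\sum_k\mu(k)f_k(W_k)\le\Lambda\sum_k\mu(k)\bar f(W_k)\le24\Lambda I_0.\tag{6}$$

Adding (4), (5) and (6) and comparing with (3) proves the lemma. ∎

### Proof of Theorem 4.3

For (i) and (ii), we will choose $B\le\min\{D,\tau\}$. Form $J=\lfloor T/B\rfloor\ge S$ blocks, and set

$$\sigma=\lceil S/2\rceil,\qquad\varepsilon=\frac{\sigma}{4J}\le\frac14,\qquad Y=\sigma(N-1)B\ge\frac{SNB}4.$$

Consider the process in which each block is independently failed with probability $\varepsilon$. Let $\lambda_j$ be the indicator that fewer than $\sigma$ blocks before block $j$ have failed. Markov's inequality gives $\mathbb E\lambda_j\ge3/4$.

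Our instance follows this process until the end of the $\sigma$-th failed block, after which the expert stays failed. Any rounds after block $J$ keep the last status. There are at most $2\sigma-1\le S$ changes.

Let $M$ be the expected number of mistakes in this instance, excluding those of a failed expert. Let $m_j,e_j,I_{0,j},I_{1,j}$ be the conditional quantities defined above for block $j$ of the process. A failed block with no alarm contains $(N-1)B$ mistakes by novices. The instance agrees with the process through block $j$ whenever $\lambda_j=1$, so

$$\sum_j\mathbb E[\lambda_jm_j]\le\frac{M}{\varepsilon(N-1)B}=\frac{4JM}Y,\qquad\sum_j\mathbb E[\lambda_je_j]\le\frac M{1-\varepsilon}\le2M.\tag{7}$$

*(i)* Take $B=\min\{D,\lfloor\sqrt{\tau/N}\rfloor\}$, and draw $X$ from $\bar f$ in every healthy block. Then $J\ge T/(2B)\ge S\sqrt{N\tau}/2\ge SNB/2$.

A block's status is independent of the seed and the past. The chain rule for mutual information therefore gives

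$$\sum_j\mathbb E[\varepsilon I_{1,j}+(1-\varepsilon)I_{0,j}]\le H(\omega)=b.$$

With $\beta=b/S$, it follows that $\sum_j\mathbb EI_{1,j}\le8J\beta$ and $\sum_j\mathbb EI_{0,j}\le2b$. Multiply Lemma A.1 by $\lambda_j$, take expectations and sum over $j$. Using (7),

$$\frac{3J}4\le\frac{8JM}Y+8M+\frac{2J(8\beta+1)}{\log\Lambda}+48\Lambda b.$$

Choose $\Lambda=2^{8+64\beta}$, so that the third term equals $J/4$. Since $\beta\le2^{-20}\log\tau$, we have $2^{64\beta}\le\tau^{1/4}$. Also $\log\tau\le3\tau^{1/4}$. The fourth term is therefore at most

$$48\cdot2^8\cdot2^{-20}\cdot3\,S\sqrt\tau\le S\sqrt\tau/8\le J/4.$$

This leaves $J/4\le8JM(1/Y+1/J)$. Thus

$$M\ge\frac{\min\{J,Y\}}{64}\ge\frac{SNB}{256}\ge\frac{S\min\{ND,\sqrt{N\tau}\}}{512}.$$

*(ii)* Take $B=\min\{D,\lceil\frac18\log\tau\rceil\}$, and draw $X$ uniformly. By Facts 2 and 3 and the bound $f_k(X)\le1$,

$$e\ge2^{1-B}\sum_k\mu(k)\sum_X(1-g_k(X))\ge2^{1-B}(1-m).$$

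Summing as before gives $3J/4\le4JM/Y+2^BM$, so $M=\Omega(\min\{Y,J2^{-B}\})$. Finally,

$$J2^{-B}\ge\frac{S\tau^{7/8}}{4B}=\Omega(SNB),$$

because $\tau^{1/2}\ge N$ and $B^2=O(\tau^{3/8})$.

*Rewards.* In a healthy round, informed play earns the maximum of 1 per player, and each mistake loses at least $1/4$. In a failed round, the good door is a fresh bit that the expert never sees and that the novices see only after moving. It is opened with probability $1/2$ under any protocol. Each novice that follows therefore loses $1/4$ in expectation, and the expert's choice makes no difference. The expected reward lost is at least $M/4$.

*(iii)* For $K=3$, this follows from (ii). For $K\ge4$, let $h=\lfloor\log K\rfloor$ and $B=\lfloor h/2\rfloor\ge\frac14\log K$. Give players $1,\dots,N-1$ type $K$. Redraw the type of player $N$ uniformly from $\{1,\dots,2^h\}$ at the start of each of $S$ periods of $B$ rounds. These periods fit in the horizon by (1).

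At each move of a player $i<N$, draw a fresh uniform index $r\le h$. Let $\pi^C(s)$ be bit $r$ of $C_N-1$, where $C_N$ is the last entry of $C$. All policies prescribe 0 at the moves of player $N$, and all rewards are zero.

Given the seed and the past, information about the new type reaches the other players only through at most $B$ binary actions of player $N$. Its conditional entropy thus stays at least $h/2$ throughout the period. By subadditivity, the requested bit has conditional entropy at least $1/2$. By Fano's inequality, the mover errs with probability at least $1/10$. The expected total is at least $S(N-1)B/10$. ∎

### Proof of Theorem 4.4

**Upper bound.** Theorem 4.2(ii) gives $O(N\log K+\sqrt{NT})$. For the other term of the minimum, put

$$\ell=\min\{b,\lceil3\log T\rceil\},\qquad Z=(NT)^{3/4}2^{-\ell/2},\qquad L=\ell+1+\lceil Z/N\rceil.$$

In the first epoch, the flag consists of $\ell$ seed bits followed by $L-\ell$ zeros. Everyone can recognize a veto. If one occurs, the team switches, from the next window on, to the flag and window length of Theorem 4.2(ii). If a second epoch begins, the only change has already happened, so everyone simply follows the plan after its roll call.

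The hypothetical continuation in the proof of Theorem 4.2(iii) shows that a veto occurs with probability at most $(T/L)2^{-\ell}$. Given a veto, the remaining working rounds cost $O(\sqrt{NT})$ in expectation. The total is

$$O\big(N\log K+NL+(T/L)2^{-\ell}\sqrt{NT}\big)=O(N\log(KT)+Z).$$

If $\ell=b$, this is the claimed bound. Otherwise $Z\le1$, since $N\le\sqrt T$.

**Lower bound.** Theorem 4.3(ii) and (iii) give $\Omega(N\log(KT))$. For the remaining term we use the following result.

> (Audibert and Bubeck, 2010.) There is an absolute constant $A$ such that, for any number $a$ of arms and $J$ of plays, some bandit algorithm has expected total gain at least the expected total gain of each fixed arm, minus $A\sqrt{aJ}$. Gains lie in $[0,1]$ and may depend on the algorithm's earlier choices.

Fix a protocol, and let $n=2^b$. Let $M$ be the larger of $N$ and the protocol's worst-case cost. That cost is $\Omega(N)$, so it suffices to bound $M$. We may assume that $M\le NT/10$.

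We construct an instance in which every block is healthy. In block $j$, of length $B_j$, the game chooses a **guess** $\kappa_j$ of the seed and draws $X$ from $f_{\kappa_j}$. Write $m_j(\omega)$ for the quantity in Fact 2 at the true seed. We use two observations.

First, consider the instance that agrees with ours before block $j$ and in which the expert then fails permanently. It has at most one change, so

$$(N-1)B_j\,\mathbb E[m_j(\omega)]\le M.\tag{8}$$

Second, condition on the seed and the past. If $\kappa_j=\omega$, then by Fact 3, block $j$ contains a mistake with probability at least $1-m_j(\omega)$.

*Phase 1.* Use blocks of length $B'=\lceil2M/(N-1)\rceil\le5M/N$, with independent uniform guesses. Play $J_1=\min\{\lfloor T/(2B')\rfloor,\lceil n/2\rceil\}$ such blocks. Let $\mathcal A$ be the set of guesses whose block contained a mistake. Let $G$ be the event that $\omega\in\mathcal A$, and put $p=\Pr(G)$.

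By (8), each block has both a correct guess and a mistake with probability at least $1/(2n)$. Two given guesses are both correct with probability $1/n^2$. The Bonferroni inequality gives

$$p\ge\frac{J_1}{2n}-\frac{J_1(J_1-1)}{2n^2}\ge\frac{J_1}{4n}\ge\min\Big\{\frac18,\frac{NT}{80Mn}\Big\}.\tag{9}$$

*Phase 2.* Put $M'=M/p$. We claim that $M'=\Omega(\sqrt{NT})$, and may assume that $M'\le NT/10$. Use blocks of length $B''=\lceil2M'/(N-1)\rceil$, and play $J_2=\lfloor T/(2B'')\rfloor\ge NT/(20M')$ of them.

Choose the guesses by running the bandit algorithm with arms $\mathcal A$, where the gain is 1 if the block contains a mistake and 0 otherwise. If $\mathcal A$ is empty, guess arbitrarily. To define gains for all arms, sample a play of the next block for each guess, and let the chosen guess determine which play is realized.

Dividing the unconditional bounds by $p$ shows that, conditional on $G$:

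- the expected number of mistakes is at most $M'$;
- the expected size of $\mathcal A$ is therefore also at most $M'$;
- by (8), the expectation of $m_j(\omega)$ is at most $1/2$ in each block of Phase 2.

On $G$, the true seed is one of the arms, and its expected total gain given $G$ is at least $J_2/2$. Apply the bandit bound conditionally on the seed and Phase 1, and then average over $G$. Jensen's inequality gives

$$M'\ge J_2/2-A\sqrt{M'J_2}.$$

Hence $M'=\Omega(J_2)=\Omega(NT/M')$, which proves the claim.

We conclude that $M=\Omega(p\sqrt{NT})$. By (9), either $M=\Omega(\sqrt{NT})$ or $M^2=\Omega((NT)^{3/2}/n)$. In both cases,

$$M=\Omega\big(\min\{\sqrt{NT},\ (NT)^{3/4}2^{-b/2}\}\big).\qquad∎$$
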